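\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\blk}[4]{\left[\begin{array}{c|c}#1&#2\\ \hline #3&#4\end{array}\right]}

\title{The Riccati Equation and Universal Word Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the matrix equation $Xg_1X\cdots g_{d-1}X=B$, where the $g_j$ are fixed words in invertible coefficient matrices. Some of these equations, such as the Riccati equation $XAX=B$, are nested powers and are solved by extracting matrix roots. We show that every other one, for example $X^2AX=B$, is universal. Given a fixed square system of polynomial equations in $m\times m$ matrices, all its nonsingular solutions are limits of linear images of solutions of the word equation, along a one-parameter family of coefficients of size $O(m)$. The same holds for any square scalar polynomial system with at most $s$ unknowns and $s$ arithmetic operations, with matrices of size only $O(\sqrt{s\log s})$. This is optimal up to the factor $\sqrt{\log s}$. In particular, the generic number of complex $n\times n$ solutions of a word equation is either exactly $d^n$ or $2^{\Theta(n^2)}$.
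\end{abstract}

\section{Introduction}
K\k{e}dzierski solved in~\cite{Ked} the algebraic Riccati equation $XWW^*WX=W^*$ by the Schur method~\cite{Laub,LR}. In the singular bases of $W$, the solutions are described by block diagonal matrices $\diag(X_1,\ldots,X_t)$ with $X_i^2=I$, one block for each singular value. A multiple singular value therefore gives a continuous family of solutions, and different blocks can be chosen independently.

Such families exist for every \emph{word equation}
\begin{equation}\label{eq:word}
w(X)=Xg_1Xg_2\cdots g_{d-1}X=B,\qquad d\ge2,
\end{equation}
where each $g_j$ is a product of coefficient matrices $A_1,\ldots,A_q$ and their inverses. Indeed, if the coefficients, $B$ and a solution are block diagonal with scalar blocks, then each block of the solution may be multiplied by any $X_i$ with $X_i^d=I$. We study what happens to these families when $B$ is perturbed. For most words the blocks become coupled at the second order, and the coupling can be made to imitate any other equation.

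The exceptions are the \emph{nested} words, which are obtained from $X$ by repeating the substitution
\[v\longmapsto (vh)^{e-1}v=(vh)^eh^{-1},\]
where $h$ does not contain $X$. Their equations are solved by extracting matrix roots one after another.

Say that a polynomial system is a \emph{limit} of~\eqref{eq:word} in size $n$ if there are $n\times n$ matrices $A_i(\eps),B(\eps)$ and a linear map $\pi(\eps)$, all rational in $\eps$, such that every nonsingular solution of the system has the form
\[y=\lim_{\eps\to0}\pi(\eps)X(\eps)\]
for a nonsingular solution $X(\eps)$ of~\eqref{eq:word}. For every fixed word that is not nested, we prove the following.
\begin{enumerate}[i)]
\item Any fixed square system of polynomial equations in $m\times m$ matrices, with arbitrary matrix coefficients, is a limit of~\eqref{eq:word} in size $O(m)$ (Theorem~\ref{thm:main}).
\item Any square scalar polynomial system with at most $s$ unknowns, computed by at most $s$ arithmetic operations, is a limit of~\eqref{eq:word} in size $O(\sqrt{s\log s})$ (Theorem~\ref{thm:scalar}). Some such systems need size $\Omega(\sqrt s)$.
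\item For generic $n\times n$ coefficients, equation~\eqref{eq:word} has $2^{\Theta(n^2)}$ solutions, while a nested word gives exactly $d^n$. The least size of eigenvalue problems from which a solution can be computed exactly, with arithmetic and radicals, is also $2^{\Theta(n^2)}$ (Theorem~\ref{thm:count}).
\end{enumerate}
Thus the single equation $X^2AX=B$ in $n\times n$ matrices, which has $n^2$ unknowns, contains every square polynomial system with about $n^2/\log n$ unknowns and operations. The proof gives a sufficient condition for i) and ii) that applies to arbitrary polynomial equations. It is satisfied by $X^2+A_1XA_2=B$, so one two-sided linear term already makes the Riccati equation universal.

The closest earlier work is that of Hillar, Levine and Rhea~\cite{HLR}. In one coefficient letter, nested words are their totally decomposable words. They conjectured that no other word equation is solvable by radicals in uniquely divisible groups, and proved this for several infinite families. Their word polynomial reappears below as $P$. Existence of solutions is studied in~\cite{AH,NT}, and the generic number of solutions is known to be $\binom{dn}{n}$ for polynomials with all coefficients on one side~\cite{FS}. The alternative between nested and universal words resembles Drozd's alternative between tame and wild problems of linear algebra~\cite{Drozd}, although the proofs are unrelated.

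The perturbation argument is a Lyapunov--Schmidt reduction. Claims ii) and iii) also use Strassen's degeneration of matrix multiplication~\cite{Strassen}. Claim ii) rests on the observation that the shears occurring in this degeneration are those of the Margulis expander~\cite{Margulis,GG}. Galois groups are used as an obstruction in the manner of~\cite{Harris}.

\section{Notation}
Throughout, $\bK$ is a field containing $\bC$, and $\bK((\eps))$ is the field of Laurent series. A system is \emph{square} if it has as many scalar equations as scalar unknowns. A solution is \emph{simple}, or nonsingular, if the Jacobian matrix is invertible there. Simple solutions are finite in number and algebraic over the field of coefficients. We write $\bK(y)$ for the field generated by the entries of $y$.

\begin{definition}\label{def:limit}
A square system over $\bK$ is a \emph{limit} of a square system over $\bK(\eps)$ if there is a linear map $\pi$ over $\bK(\eps)$ with the following property. For every simple solution $y$ of the first system, the second has a simple solution $x$ with entries in $\bK(y)((\eps))$ such that $\pi x=y+O(\eps)$.
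\end{definition}

For $\bK=\bC$ these series are algebraic, so they converge for small $\eps\ne0$. The second system may have further solutions.

A \emph{matrix system} is a list of equations $F_1=\cdots=F_l=0$, where the $F_i$ are complex polynomials in noncommuting unknowns $X_1,\ldots,X_l$ and coefficient letters. An \emph{instance} of size $m$ over $\bK$ is obtained by substituting matrices from $\bK^{m\times m}$ for the letters. In an equation $f(X)=B$, the right-hand side is a letter that does not occur in $f$.

In~\eqref{eq:word}, the $g_j$ are elements of the free group on $A_1,\ldots,A_q$, possibly equal to $1$. In its instances we require all $A_i$ and $B$ to be invertible. Factors before the first $X$ or after the last one can be moved into $B$, so they are omitted.

\begin{definition}
An equation $f(X)=B$ is \emph{universal} if for every matrix system there is a constant $c$ such that each instance of the system of size $m$, over any $\bK$, is a limit of an instance of $f(X)=B$ of size $cm$.
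\end{definition}

\begin{definition}\label{def:nested}
The word~\eqref{eq:word} is \emph{nested} if there is a chain of distinct divisors $1=d_0\mid d_1\mid\cdots\mid d_t=d$ such that $g_j$ depends only on the largest $d_i$ dividing $j$. Equivalently, $w=w_t$, where
\begin{equation}\label{eq:nested}
w_0=X,\qquad w_ih_i=(w_{i-1}h_i)^{e_i},\qquad e_i=d_i/d_{i-1},\qquad h_i=g_{d_{i-1}}.
\end{equation}
\end{definition}

\section{Preliminaries}
We use three standard facts. The first is Hensel's lemma. If a square system $\Psi(y,\eps)=0$ of rational functions over $\bK$ is regular at $(y_0,0)$, and $y_0$ is a simple solution for $\eps=0$, then $y_0$ extends to a simple solution over $\bK(y_0)[[\eps]]$. Here $\eps$ may stand for several variables.

The second is the chain rule. Let $\Psi(y)=\psi(F(\phi(y)),y)$ with $\psi(0,y)=0$, where $\phi$, $F$ and $\psi(\cdot,y)$ are maps between spaces of one dimension. If $F(\phi(y))=0$ and $y$ is a simple solution of $\Psi=0$, then $\phi(y)$ is a simple solution of $F=0$.

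The third concerns \emph{auxiliary unknowns}. These are introduced successively by equations $Lz=u$, where $L$ is a constant invertible matrix and $u$ is polynomial in the earlier unknowns. They change neither the simple solutions nor the fields that these generate.

\begin{lemma}\label{lem:trans}
Let $F$ over $\bK$ be a limit of $F'$ over $\bK(\delta)$, and let $F'$ be a limit of $F''$ over $\bK(\delta,\eps)$. Then $F$ is a limit of $F''|_{\eps=\delta^M}$ for all large $M$. The second assumption is needed only for those solutions of $F'$ that are used in the first.
\end{lemma}

\begin{proof}
Let $y,x,z$ be corresponding simple solutions of $F,F',F''$, with $\pi x=y+O(\delta)$ and $\pi'z=x+O(\eps)$. The entries of $z$ lie in $\bK(y)((\delta))((\eps))$ and are algebraic over $\bK(\delta,\eps)$. By Eisenstein's theorem on the denominators of an algebraic series, the order of the pole at $\delta=0$ of the coefficient of $\eps^j$ grows at most linearly in $j$. So, for some $c$, the entries lie in
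\[R=\bK(y)[[\delta,\eps/\delta^c]][\delta^{-1},\eps^{-1}].\]
After increasing $c$, the same holds for the inverse of the Jacobian determinant at $z$, and for the inverses of the denominators in $F''$ and $\pi'$.

For $M>c$, the substitution $\eps=\delta^M$ is a ring homomorphism $R\to\bK(y)((\delta))$, so it takes $z$ to a simple solution. The entries of $\pi\pi'z-\pi x$ lie in $R$ and have positive order in $\eps$. Hence their images have positive order in $\delta$ for large $M$. There are only finitely many $y$.
\end{proof}

A nonzero rational function stays nonzero under this substitution for large $M$, so invertible coefficient matrices stay invertible. From now on, limits are composed without comment.

A \emph{network} is a finite directed graph without loops, with at most one arrow between any two vertices, in which each arrow is marked as linear or bilinear. Its unknowns are $2m\times m$ matrices $Y_a$, one for each vertex, and its equations are
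\begin{equation}\label{eq:network}
Y_a+\sum_{b\to a}U_{ab}Y_b\,(V_{ab}+V'_{ab}Y_a)=R_a.
\end{equation}
Here $U_{ab}\in\bK^{2m\times2m}$, $V_{ab}\in\bK^{m\times m}$ and $V'_{ab}\in\bK^{m\times2m}$. For a linear arrow, $V'_{ab}=0$. For a bilinear arrow, the upper half of $U_{ab}$ and the right half of $V'_{ab}$ vanish. The admissible coefficients thus form a linear space, on which
\begin{equation}\label{eq:VU}
V'_{ab}U_{ab}=0.
\end{equation}

\begin{lemma}\label{lem:network}
For every matrix system there is a network such that each instance of the system takes the form~\eqref{eq:network} after auxiliary unknowns are introduced.
\end{lemma}

\begin{proof}
Write the equations as $X_i=X_i-F_i$, and introduce an unknown for each step in the evaluation of the right-hand sides. Every unknown $S$ then has one equation, which equates it to a constant matrix, to $S'$, to $S'+S''$ or to $S'S''$. Give $S$ a vertex $a$ and store it in the lower half of $Y_a$.

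A linear arrow $b\to a$ can add the lower half of $Y_b$ to either half of $Y_a$. This gives copies and sums, and $R_a$ gives constants. For a product, copy $S''$ to the upper half of $Y_a$, and draw a bilinear arrow from the vertex $b$ of $S'$ with
\[U_{ab}=\diag(0,-I),\qquad V_{ab}=0,\qquad V'_{ab}=[\,I\mid0\,].\]
Unused upper halves are set to zero. Finally, pass every arrow through two new copying vertices. This removes loops and multiple arrows.
\end{proof}

The next two lemmas allow us to treat distinct words $g_j$ as independent letters.

\begin{lemma}\label{lem:compress}
Let $G_1,\ldots,G_{d-1}\in\bK^{n\times n}$ be invertible and let $v(X)=XG_1X\cdots G_{d-1}X$.
\begin{enumerate}[i)]
\item The Jacobian determinant of $v$ is not identically zero.
\item Assume that the upper left blocks $G'_j$ of some size $0<n'<n$ are invertible, and let $v'$ be the product formed with them. Then any equation $v'(X')=B'$ with $B'$ invertible is a limit of $v(X)=B$ for some invertible $B$ over $\bK(\eps)$.
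\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. For ii), let $v''$ be the product formed with the Schur complements $((G_j^{-1})_{22})^{-1}$. By i) in size $n-n'$, there is an invertible matrix over $\bK$ at which $v''$ has an invertible Jacobian. Let $B''$ be the value of $v''$ there. Put
\[B=\diag(B',\eps^dB''),\qquad X=\blk{I}{0}{L}{I}\blk{X'}{0}{0}{\eps X''}\blk{I}{U}{0}{I},\qquad\Omega=v(X).\]
The equation $\Omega=B$ is equivalent to
\[\Omega_{11}=B',\qquad\Omega_{12}=0,\qquad\Omega_{21}=0,\qquad\eps^d(\Omega^{-1})_{22}=(B'')^{-1}.\]
Both $X$ and $\eps X^{-1}$ are regular at $\eps=0$, hence so is this system.

At $\eps=0$ we have $\Omega_{12}=\Omega_{11}U$ and $\Omega_{21}=L\Omega_{11}$. If also $L=0$ and $U=0$, the other two equations read $v'(X')=B'$ and $v''(X'')^{-1}=(B'')^{-1}$. Therefore each simple solution $X'$ gives a solution at $\eps=0$ whose Jacobian is block triangular and invertible. Hensel's lemma and the chain rule prove ii), with $\pi X=X_{11}$.

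For i), conjugate all $G_j$ by one matrix so that their upper left entries are nonzero, and apply ii) with $n'=1$. It produces a simple solution of an equation $v(X)=B$.
\end{proof}

\begin{lemma}\label{lem:letters}
Let $\widetilde w$ be obtained from $w$ by replacing the distinct elements among $g_1,\ldots,g_{d-1}$ with distinct new letters. There is a constant $c$ such that every instance of $\widetilde w(X)=B$ of size $n$ is a limit of an instance of $w(X)=B$ of size $cn$. Moreover, every instance of $w(X)=B$ is a limit of one of any larger size.
\end{lemma}

\begin{proof}
Let $G(g)$ be the matrix substituted for the letter that replaces $g$. If $1$ occurs among the $g_j$, then taking $XG(1)$ as the new unknown reduces to the case $G(1)=I$. Otherwise put $G(1)=I$.

Free groups are residually finite. So there is a finite quotient $\mathcal G$ in which the distinct elements of $\{1,g_1,\ldots,g_{d-1}\}$ stay distinct. Let the $A_i$ act on $\bK^{\mathcal G}\otimes\bK^n$ by left translation, and define
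\[\iota(x)=e_1\otimes x,\qquad\rho(e_g\otimes x)=G(g)x,\]
with $G(g)=0$ for the remaining $g\in\mathcal G$. Then $\rho\iota=I$ and $\rho g_j\iota=G(g_j)$. In the decomposition $\operatorname{im}\iota\oplus\ker\rho$, the upper left block of $g_j$ is therefore $G(g_j)$. If $\mathcal G$ is trivial we are done, and otherwise Lemma~\ref{lem:compress} applies. For the last claim, apply that lemma to the coefficients $\diag(A_i,I)$.
\end{proof}

\begin{lemma}\label{lem:cyclic}
Let $G$ be a finite cyclic group and $\varphi$ a function on $G\setminus\{1\}$. For $\omega\neq1$ put
\[N_\omega=\{\eta\in G\setminus\{1,\omega\}:\ \varphi(\eta)\ne\varphi(\omega)\text{ and }\varphi(\omega/\eta)\ne\varphi(\omega)\}.\]
If $\omega N_\omega=N_\omega$ for all $\omega\neq1$, then there are subgroups $\{1\}=G_0\subset\cdots\subset G_t=G$ such that $\varphi$ is constant on each $G_i\setminus G_{i-1}$.
\end{lemma}

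\begin{proof}
The assumption passes to subgroups. So it suffices to find, for $G\ne\{1\}$, a proper subgroup outside which $\varphi$ is constant.

Let $\omega$ generate $G$. Then $N_\omega$ is invariant under $G$ and does not contain $1$, so it is empty. Hence the set $S=\{\eta\ne1:\varphi(\eta)=\varphi(\omega)\}$ contains $\eta$ or $\omega/\eta$ for every $\eta\in G$, and $|S|\ge|G|/2$. Two such subsets of $G\setminus\{1\}$ must meet. Thus $S$ does not depend on the generator, and it contains all generators. Let $T=G\setminus S$.

We claim that for $\alpha,\beta\in T$, the set $T$ contains a generator of $\langle\alpha,\beta\rangle$. A generator of a quotient of a finite cyclic group lifts to a generator, so the coset $\alpha\langle\beta\rangle$ contains a generator of $\langle\alpha,\beta\rangle$. This proves the claim if the coset lies in $T$. Otherwise the coset contains some $\eta\in T$ with $\omega'=\eta\beta\in S$. Neither $\eta$ nor $\beta$ is then $1$, so $\eta\in N_{\omega'}$. Hence
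\[\eta\langle\omega'\rangle\subset N_{\omega'}\subset T,\]
and this coset contains a generator of $\langle\eta,\omega'\rangle=\langle\alpha,\beta\rangle$.

By the claim, $T$ contains a generator of $\langle T\rangle$. It contains no generator of $G$, so $\langle T\rangle$ is the required subgroup.
\end{proof}

\section{Perturbation Trick}
Let $f$ be a polynomial in $X$ and $A_1,\ldots,A_q$. A \emph{point} $p=(x,\alpha)\in\bC\times\bC^q$ assigns numbers to these variables. Suppose that $X_0$ and the $A_i$ are diagonal, with $j$-th diagonal entries given by a point $p_j$. Then
\begin{equation}\label{eq:taylor}
f(X_0+\eps\Delta)_{jl}=f(X_0)_{jl}+\eps f[p_j,p_l]\Delta_{jl}+\eps^2\sum_kf[p_j,p_k,p_l]\Delta_{jk}\Delta_{kl}+O(\eps^3).
\end{equation}
The brackets are computed by deleting one or two occurrences of $X$ from each monomial in all possible ways, and evaluating the resulting pieces at the successive points. Put
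\[\kappa(p,p',p'')=\frac{f[p,p',p'']}{f[p,p']\,f[p',p'']}.\]

\begin{definition}\label{def:coupled}
The polynomial $f$ is \emph{coupled} if for every $r$ there are points $p_a^0=(x_a^0,\alpha_a)$ and $p_a^1=(x_a^1,\alpha_a)$, for $a=1,\ldots,r$, such that
\begin{enumerate}[i)]
\item $x_a^0\ne x_a^1$ and $f(p_a^0)=f(p_a^1)$,
\item $f[p_a^i,p_b^j]\ne0$ whenever $a\ne b$ or $i=j$,
\item $\mu_{ab}=\kappa(p_a^1,p_b^0,p_a^0)-\kappa(p_a^1,p_b^1,p_a^0)$ is nonzero for $a\ne b$.
\end{enumerate}
\end{definition}

Condition i) gives two roots of one scalar equation. Condition iii) says that the second order effect of block $b$ on block $a$ depends on which of its two roots is used.

\begin{lemma}\label{lem:coupled}
If $f$ is coupled, then $f(X)=B$ is universal. If, in addition, the coordinates of the $\alpha_a$ and the values $f(p_a^0)$ are nonzero, then only instances with invertible $A_i$ and $B$ are needed.
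\end{lemma}

\begin{proof}
By Lemma~\ref{lem:network}, it suffices to obtain a network~\eqref{eq:network} with $r$ vertices as a limit in size $3rm$. Divide a matrix $M$ of this size into blocks $M_{ab}$ of size $3m$. Divide each block into four parts $M_{ab}^{ij}$, with $i,j\in\{0,1\}$, according to $3m=m+2m$. Call the parts with $a=b$ and $i\ne j$ \emph{resonant}.

Let $X_0$ and the coefficients be diagonal, with the values $p_a^i$ on the rows of the part $(a,i)$. The coefficients and $B_0=f(X_0)$ are scalar on each diagonal block. Take
\[B=B_0+\eps C+\eps^2H,\qquad C_{aa}=0,\qquad H=\diag(H_1,\ldots,H_r),\]
with $C$ and $H$ to be chosen. The claim about invertibility will follow from this form.

We look for solutions
\[X=T(X_0+\eps\Delta)T^{-1},\qquad T=\diag(T_1,\ldots,T_r),\qquad T_a=\blk{I}{0}{Y_a}{I}\blk{I}{Z_a}{0}{I},\]
where the resonant parts of $\Delta$ are zero. The unknowns $\Delta,Y,Z$ have as many entries as $X$. Since $T$ commutes with the coefficients and with $B_0$, the equation becomes
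\[f(X_0+\eps\Delta)=B_0+\eps T^{-1}CT+\eps^2T^{-1}HT.\]
The brackets $f[p_a^0,p_a^1]$ and $f[p_a^1,p_a^0]$ are ordinary divided differences of $f(\cdot,\alpha_a)$, so they vanish by i). By~\eqref{eq:taylor}, after subtracting $B_0$ we may divide the resonant parts of the equation by $\eps^2$ and the other parts by $\eps$. The result is polynomial in $\eps$.

Now put $\eps=0$. The nonresonant equations are
\[f[p_a^i,p_b^j]\,\Delta_{ab}^{ij}=(T_a^{-1}C_{ab}T_b)^{ij},\]
and by ii) they define $\Delta$ as an auxiliary unknown. The resonant equations then read
\begin{equation}\label{eq:reduced}
\Bigl(T_a^{-1}\Bigl(H_a-\sum_{b\ne a}C_{ab}\,T_b\Lambda T_b^{-1}\,C_{ba}\Bigr)T_a\Bigr)^{ij}=0,\qquad(i,j)=(1,0),(0,1),
\end{equation}
where, in the term indexed by $b$,
\[\Lambda=\diag(\kappa_0I_m,\kappa_1I_{2m}),\qquad\kappa_l=\kappa(p_a^i,p_b^l,p_a^j).\]

For every vertex $a$ and every arrow $b\to a$ choose
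\[H_a=\blk{0}{0}{-R_a}{I},\qquad C_{ab}=-\frac1{\mu_{ab}}\blk{0}{0}{0}{U_{ab}},\qquad C_{ba}=\blk{V_{ab}}{V'_{ab}}{0}{0},\]
and let the other blocks of $C$ be zero. This is consistent, because two vertices are joined by at most one arrow. For $Z=0$ we have
\[T_b\Lambda T_b^{-1}=\blk{\kappa_0I}{0}{(\kappa_0-\kappa_1)Y_b}{\kappa_1I}.\]
An arrow $a\to b$ contributes to the sum in~\eqref{eq:reduced} only a multiple of $V'_{ba}U_{ba}$, which is zero by~\eqref{eq:VU}. An arrow $b\to a$ contributes
\[-C_{ab}\,T_b\Lambda T_b^{-1}\,C_{ba}=\frac{\kappa_0-\kappa_1}{\mu_{ab}}\blk{0}{0}{U_{ab}Y_bV_{ab}}{U_{ab}Y_bV'_{ab}}.\]
Hence, for $Z=0$, the equations with $(i,j)=(0,1)$ hold identically in $Y$. For $(i,j)=(1,0)$ the scalar factor equals $1$, and the equations are exactly~\eqref{eq:network}.

It follows that the Jacobian of~\eqref{eq:reduced} at $(Y,0)$ is block triangular. One diagonal block is the Jacobian of~\eqref{eq:network}. The other is the derivative of the $(0,1)$ equations with respect to $Z$. Call its determinant $J$. If $Y$ is a simple solution of the network and $J\ne0$, then Hensel's lemma and the chain rule give a simple solution $X$ over $\bK(Y)[[\eps]]$, with
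\[X_{aa}^{10}=(x_a^0-x_a^1)Y_a+O(\eps).\]

It remains to arrange that $J\neq0$. Eliminate $R$ by~\eqref{eq:network}, so that $J$ is a polynomial in $(Y,U,V,V')$. At the origin, the $(0,1)$ equations are $-Z_a=0$. So this polynomial is not zero. At a simple solution the map $(Y,U,V,V')\mapsto(R,U,V,V')$ is formally invertible, and $J$ becomes a nonzero power series in the increments of the coefficients. Choose an admissible direction on which this series does not vanish identically, for each of the finitely many simple solutions. Move the coefficients by $\delta$ times this direction. The original instance is a limit of the new one over $\bK(\delta)$, and the solutions used in this limit have $J\ne0$. Lemma~\ref{lem:trans} completes the proof.
\end{proof}

\section{Main Result}
\begin{lemma}\label{lem:words}
Let every $g_j$ in~\eqref{eq:word} be a letter, with repetitions allowed. If $w$ is not nested, then it is coupled, and the points can be chosen with nonzero coordinates.
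\end{lemma}

\begin{proof}
Points with nonzero coordinates form a group under coordinatewise multiplication. Identify a $d$-th root of unity $\omega$ with the point $(\omega,1,\ldots,1)$. For $p=(x,\alpha)$ and $0\le j<d$ put $\chi_j(p)=x^jg_1(\alpha)\cdots g_j(\alpha)$, and let
\[P(u)=\sum_j\chi_j(u),\qquad Q(u,v)=\sum_{j<l}\chi_j(u)\chi_l(v).\]
The definition of the brackets gives
\[w[p,p']=\frac{w(p')}{x'}P(p/p'),\qquad w[p,p',p'']=\frac{w(p'')}{x'x''}Q(p/p',p'/p'').\]
Fix $\omega\ne1$ and take $p_a^1=\omega p_a^0$. Condition i) of Definition~\ref{def:coupled} holds. Since $P(1)=d$, condition ii) holds for $(p_1^0,\ldots,p_r^0)$ outside a proper algebraic subset. Moreover,
\[w(p_b^0)\,\mu_{ab}=K_\omega(\omega u)-K_\omega(u),\qquad\text{where}\quad u=p_a^0/p_b^0,\quad K_\omega(u)=\frac{Q(u,\omega/u)}{P(u)P(\omega/u)}.\]
So it suffices to show that $w$ is nested if the identity of rational functions
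\begin{equation}\label{eq:invariant}
K_\omega(\omega u)=K_\omega(u)
\end{equation}
holds for every $d$-th root of unity $\omega\ne1$.

Choose numbers $\gamma_1,\ldots,\gamma_{d-1}$ such that $\gamma_j=\gamma_l$ exactly when $g_j=g_l$. For a number $\xi$ and a $d$-th root of unity $\eta$, put
\[\varphi(\eta)=\sum_{j=1}^{d-1}\gamma_j\eta^j,\qquad\theta_j=j\xi+\gamma_1+\cdots+\gamma_j,\qquad S(\eta)=\sum_{j=0}^{d-1}\theta_j\eta^j.\]
For $\eta\ne1$, summation by parts gives
\[\lambda(\eta):=(1-\eta)S(\eta)=\varphi(\eta)-\xi-\theta_{d-1}.\]
Choose $\xi$ so that none of these numbers is zero. Let $u(s)$ be the point with $x=\eta e^{s\xi}$ and $g_j=e^{s\gamma_j}$, and put $\eta'=\omega/\eta$. Then $\chi_j(u)=\eta^je^{s\theta_j}$ and $\chi_j(\omega/u)=\eta'^je^{-s\theta_j}$. We compute
\[\ell(\eta)=\lim_{s\to0}sK_\omega(u(s)).\]

If $\eta=1$, then $P(u)\to d$, $Q\to d/(\omega-1)$ and $P(\omega/u)\sim s\lambda(\omega)/(\omega-1)$. If $\eta=\omega$, then $P(\omega/u)\to d$, $Q\to d/(1-\omega)$ and $P(u)\sim s\lambda(\omega)/(1-\omega)$. In both cases $\ell(\eta)=1/\lambda(\omega)$.

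Otherwise $P(u)\sim sS(\eta)$ and $P(\omega/u)\sim-sS(\eta')$. The function $Q$ vanishes at $s=0$, and its derivative there is
\[\sum_{j<l}\eta^j\eta'^l(\theta_j-\theta_l)=\frac{\eta'S(\omega)-S(\eta)}{1-\eta'}-\frac{S(\eta')-S(\omega)}{1-\eta}=\frac{\lambda(\omega)-\lambda(\eta)-\lambda(\eta')}{(1-\eta)(1-\eta')}.\]
Therefore
\[\ell(\eta)=\frac{\lambda(\eta)+\lambda(\eta')-\lambda(\omega)}{\lambda(\eta)\lambda(\eta')}=\frac1{\lambda(\omega)}-\frac{(\varphi(\omega)-\varphi(\eta))(\varphi(\omega)-\varphi(\eta'))}{\lambda(\omega)\lambda(\eta)\lambda(\eta')}.\]
Thus the set $N_\omega$ of Lemma~\ref{lem:cyclic} consists exactly of those $\eta$ for which $\ell(\eta)\ne1/\lambda(\omega)$.

Identity~\eqref{eq:invariant} gives $\ell(\omega\eta)=\ell(\eta)$, so $\omega N_\omega=N_\omega$. By Lemma~\ref{lem:cyclic}, the function $\varphi$ on the $d$-th roots of unity is a linear combination of the indicator functions of a chain of subgroups, of orders $1=d_0\mid\cdots\mid d_t=d$. By Fourier inversion, $j\mapsto\gamma_j$ is a linear combination of the indicator functions of the conditions $d_i\mid j$. Hence $g_j$ depends only on the largest $d_i$ dividing $j$.
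\end{proof}

\begin{theorem}\label{thm:main}
If the word $w$ is not nested, then the equation $w(X)=B$ is universal.
\end{theorem}

\begin{proof}
The word $\widetilde w$ of Lemma~\ref{lem:letters} is not nested either. By Lemmas~\ref{lem:words} and~\ref{lem:coupled}, its equation is universal, with invertible coefficients and right-hand sides. Apply Lemma~\ref{lem:letters}.
\end{proof}

\begin{corollary}
If the part of highest degree in $X$ of a polynomial $f$ is a word that is not nested, then $f(X)=B$ is universal.
\end{corollary}

\begin{proof}
We have $\eps^df(X/\eps)=w(X)+O(\eps)$, so $w(X)=B$ is a limit of $f(X)=\eps^{-d}B$.
\end{proof}

The converse of Theorem~\ref{thm:main} is proved in Corollary~\ref{cor:converse}.

\section{Scalar Systems}
A network with $m=1$ uses several rows of the matrix for each scalar operation. In this section the operations are carried out in individual entries instead.

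Let $\Gamma_m$ be the graph on $(\bZ/m)^2$ in which $(i,j)$ is adjacent to
\[(i\pm1,j),\qquad(i,j\pm1),\qquad(i\pm j,j),\qquad(i,j\pm i).\]
A \emph{local system} on $\Gamma_m$ has three unknowns and three equations at each vertex. Each equation has degree at most two, and involves only the unknowns at its vertex and at the neighbours. The coefficients may vary from vertex to vertex.

\begin{lemma}\label{lem:local}
There is one matrix system such that, for every $m$, every local system on $\Gamma_m$ is a limit of one of its instances of size $m$.
\end{lemma}

\begin{proof}
For arrays $x,y$ indexed by $(\bZ/m)^2$ put
\[(x*y)_{ij}=x_{i,i+j}\,y_{i+j,j},\]
and let $\mathbf1$ be the array of ones. The maps $x\mapsto x*\mathbf1$ and $y\mapsto\mathbf1*y$ permute the entries by the two shears in the definition of $\Gamma_m$. The inverse shears of $u$ and $v$ are the auxiliary unknowns $x,y$ defined by
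\[x*\mathbf1=u,\qquad\mathbf1*y=v,\]
and then $x*y$ is the entrywise product of $u$ and $v$.

Arrange the unknowns of a local system in three arrays, and its coefficients in a fixed number of further arrays. After auxiliary unknowns are introduced, the system is written in terms of linear combinations, constant arrays, unit translations and $*$. The form of these expressions does not depend on $m$ or on the system.

Now let the indices run through $0,\ldots,m-1$, and represent an array $x$ by the matrix $\widehat x$ with entries $\eps^{-2ij}x_{ij}$. Following Strassen~\cite{Strassen}, we use quadratic weights. For $s\in\{0,m\}$ put
\[D_s=\diag\bigl(\eps^{i^2-2is}\bigr)_i,\qquad D'_s=\diag\bigl(\eps^{(k+s)^2}\bigr)_k,\qquad X\star Y=\sum_{s\in\{0,m\}}D_sXD'_sYD_s.\]
Then
\[\eps^{2ij}(\widehat x\star\widehat y)_{ij}=\sum_{s\in\{0,m\}}\sum_{k=0}^{m-1}\eps^{(i+j-k-s)^2}x_{ik}y_{kj}=(x*y)_{ij}+O(\eps),\]
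since exactly one of the exponents is zero.

Translations are represented exactly. If $y_{ij}=x_{i+1,j}$, with indices modulo $m$, then
\[\widehat y_{ij}=\eps^{2j}\widehat x_{i+1,j}\quad\text{for }i<m-1,\qquad\widehat y_{m-1,j}=\eps^{-2(m-1)j}\widehat x_{0,j}.\]
So $\widehat y$ is a sum of two terms $U\widehat xV$. The same holds for the other unit translations.

Replace $*$ by $\star$, the translations by these sums, and each constant array $a$ by $\widehat a$. This gives an instance of a fixed matrix system. Write each of its unknowns as $\widehat x$, and multiply the entry $(i,j)$ of each equation by $\eps^{2ij}$. The result is polynomial in $\eps$ and equals the array system at $\eps=0$. Hensel's lemma applies.
\end{proof}

We need two results on graphs. Margulis~\cite{Margulis} and Gabber and Galil~\cite{GG} showed that the graphs $\Gamma_m$ are expanders: for some $\alpha>0$ independent of $m$, every set $S$ of at most half of the vertices has at least $\alpha|S|$ neighbours outside $S$. Their edges are paths of bounded length in $\Gamma_m$, which affects only the value of $\alpha$.

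Krivelevich and Nenadov (see~\cite{Kriv}), and independently Chuzhoy and Nimavat~\cite{CN}, showed that an expander of bounded degree on $N$ vertices contains as a minor every graph with at most $cN/\log N$ vertices and edges. Here $c>0$ depends only on $\alpha$ and on the degree bound.

\begin{theorem}\label{thm:scalar}
Let $f(X)=B$ be universal, and let $s\ge2$. Consider a square polynomial system over $\bK$ with at most $s$ unknowns, whose polynomials can be computed from the unknowns and constants by at most $s$ additions and multiplications. Then the system is a limit of an instance of $f(X)=B$ of size at most $c\sqrt{s\log s}$, where $c$ depends only on $f$.
\end{theorem}

\begin{proof}
Introduce an auxiliary unknown for each operation, and assign the $i$-th original equation to the $i$-th original unknown. Every unknown $u$ now has one equation, of degree at most two, which involves at most two unknowns other than $u$. Join $u$ to these. The resulting graph has $O(s)$ vertices and edges, so it is a minor of $\Gamma_m$ for some $m=O(\sqrt{s\log s})$. That is, there are disjoint connected sets $S_u\subset\Gamma_m$, with an edge between $S_u$ and $S_{u'}$ whenever $u$ and $u'$ are joined.

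Choose a rooted spanning tree of each $S_u$. Let $u$ be the first unknown at the root, and equate the first unknown at every other vertex of the tree to that at its parent. Use the second and third unknowns to copy the other arguments of the equation of $u$ from the adjacent sets, along the tree, to the root. Impose the equation of $u$ at the root, and set all unused unknowns to zero.

This is a local system, and it differs from the given system by auxiliary unknowns. Apply Lemma~\ref{lem:local} and universality.
\end{proof}

The logarithm is not needed when the computation follows a path.

\begin{corollary}\label{cor:path}
Let $f(X)=B$ be universal. Each of the equations
\[z^M+a_1z^{M-1}+\cdots+a_M=0,\qquad z^{2^M}-z=t\]
over $\bK$ is a limit of an instance of size at most $c\sqrt M$, where $c$ depends only on $f$.
\end{corollary}

\begin{proof}
For $m^2\ge M$, the graph $\Gamma_m$ contains a path with $M$ vertices. Place unknowns $z_i,u_i$ at its $i$-th vertex and require $z_i=z_{i+1}$ for $i<M$. For the first equation add
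\[u_1=z_1+a_1,\qquad u_i=z_iu_{i-1}+a_i\quad(1<i\le M),\qquad u_M=0.\]
For the second add $u_1=z_1^2$, $u_i=u_{i-1}^2$ and $u_M-z_M=t$. With the unused unknowns set to zero, both are local systems.
\end{proof}

\section{Number of Solutions}
The \emph{generic instance} of~\eqref{eq:word} of size $n$ has independent indeterminates as the entries of the $A_i$ and $B$. Let $\bL$ be the field that they generate over $\bC$. The map $(X,A)\mapsto(w(X),A)$ has an invertible Jacobian at the identity matrices, so the generic instance has a finite positive number $D_w(n)$ of solutions. This is also the number of complex solutions for all data outside a proper algebraic subset. For each solution the entries of $(X,A)$ are algebraically independent, so all solutions are conjugate over $\bL$.

Let $E_w(n)$ be the least $N$ such that the entries of a solution can be obtained from $\bL$ by finitely many steps, each adjoining a radical or an eigenvalue of a matrix of size at most $N$ over the field already obtained. Arithmetic, including the solution of linear systems of any size, is free.

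\begin{theorem}\label{thm:count}
If $w$ is nested, then $D_w(n)=d^n$ and $E_w(n)\le n$. Otherwise there is $c>0$, depending on $w$, such that for all large $n$
\[2^{cn^2}\le E_w(n)\le D_w(n)\le d^{n^2}.\]
\end{theorem}

\begin{proof}
Let $w$ be nested. By~\eqref{eq:nested}, the equation reads $(w_{t-1}h_t)^{e_t}=Bh_t$. The right-hand side has distinct nonzero eigenvalues, so it has exactly $e_t^n$ roots $R$ of degree $e_t$, all found by diagonalization. Each equation $w_{t-1}(X)=Rh_t^{-1}$ is again generic, because $B$ is a rational function of its data. The first claim follows by induction.

In general, $D_w(n)\le d^{n^2}$ by B\'ezout's theorem, and $E_w(n)\le D_w(n)$ by the primitive element theorem.

Let $w$ be not nested, let $\bK=\bC(t)$ and let $N=2^M\ge8$. The polynomial $z^N-z$ has simple critical points with distinct critical values. Its monodromy group is transitive and generated by transpositions, so the splitting field $\bK'$ of $z^N-z-t$ has Galois group $S_N$. By Theorem~\ref{thm:main}, Corollary~\ref{cor:path} and Lemma~\ref{lem:letters}, the equation $z^N-z=t$ is a limit of an instance of size $n$, where we may take $M\ge cn^2$ for large $n$.

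Add a new indeterminate to each entry of the data of this instance, and denote the list of these indeterminates by $\tau$. The instance becomes generic, and we identify $\bL$ with the field generated by its entries. By Hensel's lemma, the simple solution that corresponds to a root $z_0$ extends to a solution $X$ over $\bK'((\eps))[[\tau]]$.

The group $S_N$ acts on the coefficients of this ring and fixes $\bL$. Each $\sigma X$ is a solution, and $\pi(\sigma X|_{\tau=0})=\sigma z_0+O(\eps)$. Hence $S_N$ acts faithfully on the finite extension $\bL'$ of $\bL$ generated by the entries of all $\sigma X$.

Suppose that $E_w(n)<N$, and let $G$ be the Galois group of the normal closure of a corresponding tower of fields. It has a subnormal series whose factors are cyclic or subgroups of $S_{N-1}$. All solutions are conjugate, so the normal closure contains $\bL'$. Thus the alternating group of degree $N$ is a quotient of a subgroup of $G$. Being simple, it is a quotient of a subgroup of one of the factors. This is impossible, since it is nonabelian of order $N!/2>(N-1)!$.
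\end{proof}

\begin{corollary}\label{cor:converse}
A word equation is universal if and only if the word is not nested. For a word equation, the size in Theorem~\ref{thm:scalar} cannot be reduced below a constant multiple of $\sqrt s$.
\end{corollary}

\begin{proof}
Adding indeterminates to the data, as above, shows that any instance of size $n$ has at most $D_w(n)$ simple solutions. By Definition~\ref{def:limit}, so does any limit of it. For a nested word, Corollary~\ref{cor:path} would give $2^M\le d^{c\sqrt M}$ for all $M$, which is false. For the second claim, the system $y_1^2=\cdots=y_l^2=1$ needs $2l$ operations and has $2^l$ simple solutions, so $2^l\le d^{n^2}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:count} concerns exact solutions and places no restriction on iterative methods. We do not know whether $n^{-2}\log D_w(n)$ converges for a word that is not nested. For polynomials other than words, Lemma~\ref{lem:coupled} is only a sufficient condition. Words containing $X^{-1}$ or $X^*$ are not treated.
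\end{remark}

\section{Examples}
\begin{example}
For prime $d$, a word is nested only if $g_1=\cdots=g_{d-1}$. Hence $X^2AX=B$ is universal, and by Corollary~\ref{cor:path} the simple roots of any polynomial of degree $M$ are obtained from it in size $O(\sqrt M)$, whereas the companion matrix has size $M$. The equation $XAX^3AX=B$ is also universal, although for positive definite $A,B$ it has exactly one positive definite solution, cf.~\cite[Section~5]{AH}. The word $X^2AX^2$ is nested, and its equation has $4^n$ solutions for generic data.
\end{example}

\begin{example}
For $B=W^*$, the pseudoinverse $X=W^+$ solves both
\[XWW^*WX=B\qquad\text{and}\qquad XWXWW^*WX=B.\]
The pairs $(W,W^*)$ are Zariski dense among all pairs of complex square matrices, so the generic count may be made with $W$ and $W^*$ as independent letters. For almost all $W,B\in\bC^{n\times n}$, the first equation has $2^n$ solutions and the second has $2^{\Theta(n^2)}$.
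\end{example}

\begin{example}
Let $f=X^2+A_1XA_2$. Put $\xi_0=\frac14$, $\xi_1=-\frac14$ and $p_a^i=(\xi_i+a^2,\,a,\,-2a)$. Then
\[f(p_a^i)=\tfrac1{16}-a^4,\qquad f[p_a^i,p_b^j]=\xi_i+\xi_j+(a-b)^2,\qquad f[p,p',p'']=1.\]
With $e=(a-b)^2\ge1$, the two values of $1/\kappa$ in Definition~\ref{def:coupled} are $e(e+\frac12)$ and $e(e-\frac12)$. So $f$ is coupled, and $X^2+A_1XA_2=B$ is universal. The same then holds for
\[A_1X+XA_2+A_3XA_4-XA_5X=B,\]
the nonsymmetric form of the algebraic Riccati equation of stochastic control~\cite{Wonham}. Without the term $A_3XA_4$, the Schur method gives at most $\binom{2n}{n}$ simple solutions, and by Corollary~\ref{cor:path} the equation is not universal.
\end{example}

\end{document}
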